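\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}

\title{Sampling Strongly Rayleigh Measures with\\ Polylogarithmically Many Marginal Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every strongly Rayleigh measure on $N$ elements can be sampled to total variation error $\eps$ by computing its vector of marginals under $O(\log^5(N/\eps))$ external fields. The same holds for every measure whose covariance is bounded under all external fields, including weighted matroid bases and nonsymmetric determinantal point processes. For these measures, drawing a sample therefore costs no more, up to logarithmic factors, than evaluating an arithmetic circuit for the generating polynomial once.
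\end{abstract}

\section{Introduction}
Many distributions $\mu$ over subsets of $[N]=\{1,\dots,N\}$ are used as models because their \emph{generating polynomial}
\[
  g_\mu(z)=\sum_{S\subseteq[N]}\mu(S)\prod_{i\in S}z_i
\]
is easy to evaluate. Differentiating the evaluation procedure gives all $N$ marginal probabilities at a constant multiple of the same cost~\cite{BS}. Sampling appears to be more expensive. The standard reduction~\cite{JVV} decides one element, recomputes the marginals, and repeats this $N$ times. We ask whether negative dependence makes the repetition unnecessary.

Our main case is that of \emph{strongly Rayleigh (SR) measures}, for which $g_\mu(z)\ne0$ whenever all $z_i$ have positive imaginary part~\cite{BBL}. The answer applies to each of the following families.

\vskip4pt\noindent\textbf{Strongly Rayleigh measures.}
These include the determinantal point process (DPP) $\mu(S)\propto\det L_S$ of a positive semidefinite matrix $L$, its restriction to sets of size $k$ (a $k$-DPP), and random spanning trees. We assume neither homogeneity nor a determinantal formula.

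\vskip4pt\noindent\textbf{Log-concave polynomials and matroids.}
Here $\log g_\mu$ is concave on the positive orthant. The uniform measure on the bases of any matroid is an example~\cite{AOV,BH}.

\vskip4pt\noindent\textbf{Nonsymmetric and constrained DPPs.}
One may assume only $L+L^\top\succeq0$, or prescribe how many elements are chosen from each of a fixed number of groups. Positive correlations then appear, but $g_\mu$ still has no zeros in a sector around the positive real axis~\cite{AASV}.

\paragraph{Contributions.}
We give one sampler for all these families, and it computes the marginals only polylogarithmically many times (Theorem~\ref{thm:main}). Its single hypothesis is a bound $\beta$ on the covariance under external fields, and its cost is linear in $\beta$. Under this hypothesis, polylogarithmically many \emph{parallel rounds} of polynomially many queries were known to suffice~\cite{AHLVXY,ACV}. Our bound is on the \emph{total} number of queries. We also prove that a polynomial dependence on $\beta$ is necessary (Theorem~\ref{thm:lower}). The main ingredient is an estimate on the time derivatives, of all orders, of a stationary Hamiltonian trajectory. The dimension enters this estimate through a single factor $\sqrt N$, whatever the order.

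\section{Sampling Strongly Rayleigh Distributions from Their Marginals}
Identify $S$ with the vector $x\in\{\pm1\}^N$ that has $x_i=1$ exactly for $i\in S$. For an \emph{external field} $\theta\in\R^N$, put
\[
  Z(\theta)=\sum_x\mu(x)e^{\langle\theta,x\rangle},\qquad
  \mu_\theta(x)=\frac{\mu(x)e^{\langle\theta,x\rangle}}{Z(\theta)},\qquad
  m(\theta)=\E_{\mu_\theta}[x]=\nabla\log Z(\theta).
\]
The Jacobian of $m$ is the covariance matrix of $\mu_\theta$. Our hypothesis, called semi-log-concavity by Eldan and Shamir~\cite{ES}, is
\begin{equation}\label{eq:cov}
  \Cov_{\mu_\theta}(x)\preceq\beta I\qquad\text{for all }\theta\in\R^N.
\end{equation}
Every measure satisfies \eqref{eq:cov} with $\beta=N$, so we take $1\le\beta\le N$. The next claim collects known sources of this condition; see \cite{ES,AASV}. We include the short proof.

\begin{claim}\label{cl:cov}
Condition \eqref{eq:cov} holds
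\begin{enumerate}
\item[(a)] with $\beta=\pi/a$, if $g_\mu(z)\neq0$ whenever all $z_i\ne0$ satisfy $|\arg z_i|<a$, where $0<a\le\pi$;
\item[(b)] with $\beta=2$, if $\mu$ is SR;
\item[(c)] with $\beta=4/\alpha$, if $g_\mu(z_1^\alpha,\dots,z_N^\alpha)$ is log-concave on $\R_{>0}^N$, where $0<\alpha\le1$.
\end{enumerate}
\end{claim}

\begin{proof}
The hypotheses are invariant under external fields, so take $\theta=0$. Let $p_i=\Pr(i\in S)$.

(a) Row $i$ of the covariance vanishes unless $0<p_i<1$. In that case write $g_\mu=g_0+z_ig_1$, where $g_0,g_1$ do not involve $z_i$. By Hurwitz's theorem, neither vanishes on the product of sectors. The ratio $\rho=z_ig_1/g_0$ is never a negative real there, since a positive rescaling of $z_i$ would then give a zero of $g_\mu$. For any signs $s_j$, the function $\zeta\mapsto\log\rho(e^{s_1\zeta},\dots,e^{s_N\zeta})$ therefore maps the strip $|\Im\zeta|<a$ holomorphically into the strip $|\Im\zeta|<\pi$. By the Schwarz lemma, its derivative at $0$ has modulus at most $\pi/a$. Since $\Cov(x_i,x_j)=4p_i(1-p_i)\,\partial_j\log\rho(\mathbf 1)$, every absolute row sum of the covariance is at most $\pi/a$.

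(b) The symmetric homogenization of $\mu$ is a homogeneous SR measure on $2N$ elements whose marginal on $[N]$ is $\mu$~\cite[Theorem~4.2]{BBL}. By homogeneity, its generating polynomial also has no zeros when all variables lie in the open right half-plane. Set the added variables to $1$ and apply (a) with $a=\pi/2$.

(c) The Hessian of $\log g_\mu(z_1^\alpha,\dots,z_N^\alpha)$ at $\mathbf 1$ is $\frac{\alpha^2}{4}\Cov(x)-\alpha\diag(p)$, and it is negative semidefinite.
\end{proof}

\paragraph{Marginal queries.}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, that is, the square root of the sum of its squared entries. A \emph{$\delta$-accurate marginal oracle} receives $\theta$ and returns a vector $\tilde m(\theta)$ with $|\tilde m(\theta)-m(\theta)|\le\delta$. The errors are otherwise arbitrary. A \emph{round} is a batch of queries submitted together. Real arithmetic, elementary functions and standard Gaussian draws have unit cost.

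\paragraph{Existing samplers.}
Markov chain samplers need only the weights $\mu(S)$. Anari, Oveis Gharan and Rezaei~\cite{AOR} proved rapid mixing for homogeneous SR measures. Li, Jegelka and Sra~\cite{LJS} extended this to all SR measures by symmetric homogenization. Later work covered log-concave polynomials and reached the optimal $O(k\log k)$ steps for sets of size $k$~\cite{ALOV,CGM,ALOVV}; see also \cite{HS,ALV}. An exchange step changes a bounded number of elements, so these chains need $\Omega(k)$ steps in general.

With counting oracles one can decide many elements at once. Rejection-based methods use a fractional power of $N$ or $k$ rounds~\cite{ABTV,AGR,auto}. The work closest to ours is that of Anari et al.~\cite{AHLVXY} and Anari, Chewi and Vuong~\cite{ACV}. Under \eqref{eq:cov}, they use stochastic localization~\cite{Eldan,EM} to reduce the problem to sampling a few well-conditioned log-concave densities on $\R^N$. One gradient of such a density costs one marginal query. With the log-concave samplers of \cite{ACV,AC,FYC}, the total is about $\sqrt N$ queries. We know of no earlier polylogarithmic bound on the total, even for SR measures.

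We keep this reduction and solve its continuous subproblem by Hamiltonian Monte Carlo with polynomial collocation. Lee, Song and Vempala~\cite{LSV} used that combination for potentials of logistic-regression type with incoherent data. Gatmiry, Chen and Salim~\cite{GCS} apply collocation to diffusion samplers, at a cost polynomial in the radius of the support, which here is $\sqrt N$.

\subsection{A polylogarithmic sampler for general SR measures}
Fix $0<\eps\le1/2$, and set
\begin{equation}\label{eq:param}
  h=\frac1{8\beta},\qquad n=\lceil32\beta\log(2N/\eps)\rceil,\qquad M=\lceil\log_2(8n\sqrt N/\eps)\rceil .
\end{equation}
Let $\nu_\theta$ be the law of $\sqrt h\,X+G$, where $X\sim\mu_\theta$ and $G\sim\mathcal N(0,I)$ are independent. Algorithm~\ref{alg:outer} simulates $n$ noisy observations of a hidden sample from $\mu$, and then reads off that sample. Algorithm~\ref{alg:inner} supplies the approximate draws from $\nu_\theta$ that it needs.

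The second algorithm uses a fixed quadrature rule. Divide $[0,\pi/2]$ into $2200M$ equal intervals and place the $M$ Gauss--Legendre nodes in each. Call the nodes $t_1,\dots,t_J$, where $J=2200M^2$. Let $e_j$ be the Lagrange basis polynomial of $t_j$ on its own interval, extended by zero elsewhere, and define
\[
  a_j(t)=\int_0^t\sin(t-\tau)\,e_j(\tau)\,d\tau .
\]
The nodes and weights depend only on $M$, and we regard them as precomputed.

\begin{algorithm}[ht]
\caption{Sampler for a measure satisfying \eqref{eq:cov}}\label{alg:outer}
\begin{algorithmic}
\Require a marginal oracle $\tilde m$ and the parameters \eqref{eq:param}
\State $\theta\gets0$
\For{$n$ steps}
  \State $y\gets\textsc{Observe}(\theta)$, and draw $G'\sim\mathcal N(0,I)$
  \State $\theta\gets\theta+\frac{\sqrt h}{2}(y+G')$
\EndFor
\State \Return $\{i:\theta_i>0\}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
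\caption{$\textsc{Observe}(\theta)$}\label{alg:inner}
\begin{algorithmic}
\State Draw independent $P^0,\dots,P^M\sim\mathcal N(0,I)$
\State $Q^s_j\gets0\in\R^N$ for $0\le s\le M$ and $1\le j\le J$
\For{$r=0,\dots,M$}
  \State $f^s_j\gets\sqrt h\,\tilde m(\theta+\sqrt h\,Q^s_j)$ for $s\ge r$ and all $j$ \Comment{One round of queries}
  \State $y^s\gets P^s+\sum_ja_j(\pi/2)f^s_j$ for $s\ge r$
  \State $Q^s_i\gets y^{s-1}\cos t_i+P^s\sin t_i+\sum_ja_j(t_i)f^s_j$ for $s\ge r+1$ and all $i$
\EndFor
\State \Return $y^M$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose $\mu$ satisfies \eqref{eq:cov}, and let $\ell=\log(2N/\eps)$. Given a $\delta$-accurate marginal oracle with $\delta\le\eps/(100\sqrt\beta\,\ell)$, Algorithm~\ref{alg:outer} returns a set whose law is within $\eps$ of $\mu$ in total variation. It makes
\[
  O(\beta\ell^5)\ \text{queries in}\ O(\beta\ell^2)\ \text{rounds},
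\]
and performs $O(\beta N\ell^7)$ further operations. In particular, $O(\ell^5)$ queries suffice for every SR measure.
\end{theorem}

Algorithm~\ref{alg:inner} computes $M+1$ consecutive Hamiltonian trajectories by Picard iteration, evaluating the force at only $J$ times along each. A trajectory moves at speed about $\sqrt N$. A Lipschitz bound on the force, which is all that \eqref{eq:cov} states directly, would therefore call for polynomially many nodes. We show that \eqref{eq:cov} also controls all higher derivatives of the force. The reason is that they are cumulants of a strongly log-concave measure. Integration by parts then prevents each time derivative from costing another factor $\sqrt N$.

\begin{proof}
Fix $\theta$. Since $|x|^2=N$ on the cube, $\nu_\theta$ has density proportional to $e^{-V}$, where
\[
  V(y)=\tfrac12|y|^2-\log Z(\theta+\sqrt h\,y),\qquad
  \nabla V(y)=y-F(y),\qquad F(y)=\sqrt h\,m(\theta+\sqrt h\,y).
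\]
By \eqref{eq:cov}, $0\preceq\nabla F\preceq\frac18I$, and hence $\frac78I\preceq\nabla^2V\preceq I$. The Brascamp--Lieb inequality~\cite{BL} gives
\begin{equation}\label{eq:poincare}
  \Var_{\nu_\theta}(\phi)\le\tfrac87\,\E_{\nu_\theta}|\nabla\phi|^2\qquad\text{for every }\theta\text{ and every smooth }\phi.
\end{equation}
All derivatives of $F$ are bounded, since up to scaling they are cumulants of a bounded random vector. The functions that we integrate by parts below thus have derivatives of polynomial growth, and no boundary terms arise.

\begin{claim}\label{cl:space}
For all $j\ge1$ and $v,y\in\R^N$, we have $\big|\nabla^j\langle v,F\rangle(y)\big|\le2^j\,j!\,|v|$.
\end{claim}

The case $j=1$ follows from $0\preceq\nabla F\preceq\frac18I$. For $j\ge2$, let $\theta'=\theta+\sqrt h\,y$ and $Y\sim\nu_{\theta'}$. The cumulant generating function of $Y$ is
\[
  K(u)=\log\E e^{\langle u,Y\rangle}=\tfrac12|u|^2+\log Z(\theta'+\sqrt h\,u)-\log Z(\theta').
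\]
So the tensor to be bounded is $T=\nabla^j\langle v,\nabla K\rangle(0)$. Introduce the tensor-valued Appell polynomials
\[
  B_j(w)=\nabla_u^j\,e^{\langle u,w\rangle-K(u)}\big|_{u=0}.
\]
We have $B_0=1$, and $\E B_j(Y)=0$ for $j\ge1$. For a symmetric $j$-tensor $U$ with slices $U_1,\dots,U_N$, the definition gives $\partial_{w_i}\langle U,B_j\rangle=j\langle U_i,B_{j-1}\rangle$. By \eqref{eq:poincare} at $\theta'$ and induction on $j$,
\[
  \E\langle U,B_j(Y)\rangle^2\le\tfrac87\,j^2\sum_i\E\langle U_i,B_{j-1}(Y)\rangle^2\le\big(\tfrac87\big)^j(j!)^2\,|U|^2 .
\]
(Iterating a Poincar\'e inequality in this way is a known device; compare~\cite{GS}.) Differentiating the identity $\langle v,\nabla K(u)\rangle=\E[\langle v,Y\rangle e^{\langle u,Y\rangle-K(u)}]$ gives $T=\E[\langle v,Y\rangle B_j(Y)]$. Consequently
\[
  |T|^2=\Cov\big(\langle v,Y\rangle,\langle T,B_j(Y)\rangle\big)\le\big(\tfrac87\big)^{(j+1)/2}\,j!\,|v|\,|T|,
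\]
which proves the claim.

\medskip
Next consider the Hamiltonian $H(q,p)=V(q)+\frac12|p|^2$ and its flow
\[
  (\dot q_t,\dot p_t)=b(q_t,p_t),\qquad b(q,p)=(p,\,-q+F(q)).
\]
The field $b$ is globally Lipschitz. The flow preserves the probability measure $\nu_\theta\otimes\mathcal N(0,I)$, whose density is proportional to $e^{-H}$. Call a trajectory \emph{stationary} if it starts from this measure. For a random vector or tensor $W$, write $\|W\|=(\E|W|^2)^{1/2}$.

\begin{claim}\label{cl:time}
Along a stationary trajectory, $\big\|\frac{d^M}{dt^M}F(q_t)\big\|\le\sqrt N\,(128M^2)^M$ for every $t$.
\end{claim}

Let $\A=\langle b,\nabla\rangle$ act entrywise on functions of $(q,p)$, where $\nabla$ now involves all $2N$ coordinates. By stationarity, the quantity in the claim is $\|\A^MF\|$, computed under the invariant measure. We bound it by a commutator induction, in the spirit of Nelson's analytic vectors~\cite{Nelson}.

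For a scalar function $w$, the vector field $\xi=(-\nabla_pw,\nabla_qw)$ is divergence-free and satisfies $\A w=\langle\nabla H,\xi\rangle$. Two integrations by parts give
\[
  \E\langle\nabla H,\xi\rangle^2
  =\E\langle\xi,\nabla^2H\,\xi\rangle+\E\sum_{i,j}\partial_jH\;\xi_i\,\partial_i\xi_j
  =\E\langle\xi,\nabla^2H\,\xi\rangle+\E\sum_{i,j}\partial_j\xi_i\,\partial_i\xi_j .
\]
Since $\nabla^2H\preceq I$, it follows that
\begin{equation}\label{eq:ibp}
  \|\A w\|^2\le\|\nabla w\|^2+\|\nabla^2w\|^2 .
\end{equation}
Summing over entries extends \eqref{eq:ibp} to tensor-valued $w$. The size of $b$ does not appear in this inequality.

For any $u$ and indices $i_1,\dots,i_r$, the Leibniz rule reads
\[
  \partial_{i_1}\cdots\partial_{i_r}\A u=\A\,\partial_{i_1}\cdots\partial_{i_r}u
  +\sum_{\emptyset\ne C\subseteq[r]}\big\langle\partial_{i_C}b,\ \nabla\partial_{i_{[r]\setminus C}}u\big\rangle,
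\]
where $\partial_{i_C}=\prod_{c\in C}\partial_{i_c}$. For each fixed $v\in\R^{2N}$ we have $|\nabla^j\langle v,b\rangle|\le2^jj!\,|v|$. This follows from $0\preceq\nabla^2H\preceq I$ when $j=1$, and from Claim~\ref{cl:space} when $j\ge2$. Consider a term with $|C|=j$. Fix the point $(q,p)$, the entry of $u$ and the indices outside $C$, and apply the last bound with $v=\nabla\partial_{i_{[r]\setminus C}}u(q,p)$. After summing squares, this term has norm at most $2^jj!\,\|\nabla^{r-j+1}u\|$. Using \eqref{eq:ibp} and $\binom rjj!\le r^j$, we obtain
\begin{equation}\label{eq:rec}
  \|\nabla^r\A u\|\le\|\nabla^{r+2}u\|+\|\nabla^{r+1}u\|+\sum_{j=1}^r(2r)^j\,\|\nabla^{r-j+1}u\| .
\end{equation}

Put $R=8M$. We show by induction on $i$ that
\begin{equation}\label{eq:ind}
  \|\nabla^r\A^iF\|\le\sqrt N\,(2R^2)^iR^r\qquad\text{whenever }r+2i\le2M .
\end{equation}
For $i=r=0$, use $|F|\le\sqrt{hN}$. For $i=0$ and $r\ge1$, apply Claim~\ref{cl:space} to each of the $N$ entries of $F$, and note that $2^rr!\le R^r$. For the induction step, $2r\le R/2$, so the right side of \eqref{eq:rec} with $u=\A^iF$ is at most
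\[
  \sqrt N(2R^2)^i\Big(R^{r+2}+R^{r+1}+R^{r+1}\sum_{j\ge1}2^{-j}\Big)\le\sqrt N(2R^2)^{i+1}R^r .
\]
Taking $i=M$ and $r=0$ in \eqref{eq:ind} proves the claim.

\begin{claim}\label{cl:inner}
The output $y$ of Algorithm~\ref{alg:inner} can be coupled with $y_*\sim\nu_\theta$ so that
\[
  \|y-y_*\|\le4\big(2^{-M}\sqrt N+\sqrt h\,\delta\big).
\]
\end{claim}

We need two properties of the quadrature rule. The first is
\begin{equation}\label{eq:stable}
  \sum_j|a_j(t)|\le\pi/2\qquad(0\le t\le\pi/2).
\end{equation}
To see it, choose signs $\sigma_j\in\{\pm1\}$ with $\sigma_ja_j(t)\ge0$, and let $\psi=\sum_j\sigma_je_j$. On each interval, $\psi^2$ is a polynomial of degree at most $2M-2$ that equals $1$ at the nodes. Gauss quadrature integrates it exactly, so $\int_0^{\pi/2}\psi^2=\pi/2$. By Cauchy--Schwarz, $\sum_j|a_j(t)|\le\int_0^{\pi/2}|\psi|\le\pi/2$.

The second property is accuracy along a stationary trajectory. The Lagrange remainder bound holds for functions with values in the Hilbert space $L^2$, as one sees by pairing with a unit vector. The intervals have length $\pi/(4400M)$, so Claim~\ref{cl:time} and $M!\ge(M/e)^M$ give
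\begin{equation}\label{eq:interp}
  \Big\|F(q_\tau)-\sum_je_j(\tau)F(q_{t_j})\Big\|\le\sqrt N\Big(\frac{128e\pi}{4400}\Big)^M\le4^{-M}\sqrt N .
\end{equation}

Now draw $y_*^{-1}\sim\nu_\theta$ independently of $P^0,\dots,P^M$. For $s=0,\dots,M$, let $q^s_t$ be the exact trajectory started at $(y_*^{s-1},P^s)$, and put $y_*^s=q^s_{\pi/2}$. By induction each of these trajectories is stationary, and each $y^s_*$ has law $\nu_\theta$. Variation of constants gives
\begin{equation}\label{eq:duhamel}
  q^s_t=y_*^{s-1}\cos t+P^s\sin t+\int_0^t\sin(t-\tau)F(q^s_\tau)\,d\tau .
\end{equation}
Let $D_r$ be the maximum of $\|Q^s_j-q^s_{t_j}\|$ over $s\ge r$ and all $j$, at the start of round $r$. Then $D_0=\sqrt{(1+h)N}\le2\sqrt N$. Put $\eta=2(\sqrt h\,\delta+4^{-M}\sqrt N)$. Since $F$ is $\frac18$-Lipschitz, \eqref{eq:stable} and \eqref{eq:interp} show that in round $r$, for $s\ge r$ and every $t$,
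\[
  \Big\|\sum_ja_j(t)f^s_j-\int_0^t\sin(t-\tau)F(q^s_\tau)\,d\tau\Big\|
  \le\frac\pi2\Big(\frac{D_r}8+\sqrt h\,\delta+4^{-M}\sqrt N\Big)\le\frac{D_r}5+\eta .
\]
At $t=\pi/2$ the first term of \eqref{eq:duhamel} vanishes, so $\|y^s-y^s_*\|\le D_r/5+\eta$ for $s\ge r$. Comparing the update of $Q^s_i$ with \eqref{eq:duhamel} then gives $D_{r+1}\le\frac25D_r+2\eta$. Hence $D_M\le2^{1-M}\sqrt N+\frac{10}3\eta$. In the last round,
\[
  \|y^M-y^M_*\|\le D_M/5+\eta\le4\big(2^{-M}\sqrt N+\sqrt h\,\delta\big),
\]
which proves the claim. Only the exact trajectories had to be stationary, so the algorithm needs no warm start.

\medskip
Finally we analyze Algorithm~\ref{alg:outer}. Draw $X\sim\mu$, and observe
\[
  W_i=\tfrac h2X+\sqrt{h/2}\;G_i\qquad(i=1,\dots,n),
\]
where the $G_i$ are independent standard Gaussian vectors. By Bayes' rule, the law of $X$ given $W_1,\dots,W_i$ is $\mu_\theta$ with $\theta=W_1+\dots+W_i$. The next observation therefore has the conditional law of $\frac{\sqrt h}2(y_*+G')$ with $y_*\sim\nu_\theta$. In other words, the partial sums evolve as Algorithm~\ref{alg:outer} would with exact draws from $\nu_\theta$. The final sum is $\Lambda X+\sqrt\Lambda\,G$ with $G$ standard Gaussian and $\Lambda=nh/2\ge2\ell$. Its sign vector equals $X$ except with probability at most $Ne^{-\Lambda/2}\le\eps/2$.

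The total variation distance between $\mathcal N(y,I)$ and $\mathcal N(y_*,I)$ is at most $|y-y_*|/2$. By Claim~\ref{cl:inner}, one real step and one exact step from the same $\theta$ can thus be coupled to agree except with probability $2(2^{-M}\sqrt N+\sqrt h\,\delta)$. The choice of $M$ gives $2n\,2^{-M}\sqrt N\le\eps/4$. Since $n\le33\beta\ell$, the bound on $\delta$ gives $2n\sqrt h\,\delta\le\eps/4$. The total error is therefore at most $\eps$.

There are $n(M+1)$ rounds. Each uses at most $(M+1)J$ queries and $O(NMJ^2)$ further operations. Since $\beta\le N$, we have $M=O(\ell)$, and the stated costs follow.
\end{proof}

\subsection{A lower bound without the covariance condition}
Some hypothesis on $\mu$ is needed in Theorem~\ref{thm:main}. We show this by hiding a random code of unknown rate. Random codes also underlie the lower bound of \cite{AGR}, which concerns a different oracle.

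\begin{theorem}\label{thm:lower}
Fix $a\ge1$. Suppose an algorithm samples every measure on $\{\pm1\}^N$ to total variation error $1/4$, from any $N^{-a}$-accurate marginal oracle, using at most $T$ queries. Then $T=\Omega_a(\sqrt{N/\log N})$.
\end{theorem}

Every measure satisfies \eqref{eq:cov} with $\beta=N$. So, at inverse-polynomial oracle accuracy, the factor $\beta$ in Theorem~\ref{thm:main} cannot be replaced by $\beta^c$ for any $c<1/2$.

\begin{proof}
Let $N$ be large. Choose an integer $R$ uniformly from $[N/4,N/2]$, and then choose $2^R$ independent uniform points $c_i\in\{\pm1\}^N$. Let $\mu$ be the equal mixture of the uniform measure $U$ and the empirical measure of the $c_i$.

Fix $\theta$. Let $m_0(\theta)$ be the mean of the product measure $U_\theta$, and put $w(x)=2^{N-R}U_\theta(x)$. Then $\mu_\theta$ is proportional to $U_\theta+\sum_iw(c_i)\delta_{c_i}$, so
\[
  |m(\theta)-m_0(\theta)|\le|\Delta|,\qquad\text{where}\quad\Delta=\sum_iw(c_i)\,(c_i-m_0(\theta)).
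\]
For fixed $R$ and any function $\phi$, we have $\E\sum_iw(c_i)\phi(c_i)=\E_{U_\theta}\phi$.

Under $U_\theta$, the variable $-\log U_\theta(x)$ is a sum of $N$ independent nonnegative terms $\chi_j$ with $\E e^{\chi_j/2}\le\sqrt2$. Call its mean $\mathcal H$, and let $\gamma=N^{-2a-3}$. By Bernstein's inequality there is a constant $C=C(a)$ such that the set
\[
  \mathcal T=\big\{x:\ |\log U_\theta(x)+\mathcal H|\le C\sqrt{N\log N}\big\}
\]
has $U_\theta(\mathcal T)\ge1-\gamma$. Except with probability $O_a(\sqrt{\log N/N})$, the integer $R$ satisfies $|(N-R)\log2-\mathcal H|>2C\sqrt{N\log N}$. Fix such an $R$. The points $c_i\notin\mathcal T$ contribute at most $2\sqrt N\gamma$ to $|\Delta|$ in expectation. For the remaining points, one of two cases holds.
\begin{enumerate}
\item We have $w\ge1/\gamma$ on all of $\mathcal T$. Then the expected number of $c_i$ in $\mathcal T$ is $\E_{U_\theta}[1_{\mathcal T}/w]\le\gamma$.
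\item We have $w\le\gamma$ on all of $\mathcal T$. Then the contribution of these points to $\Delta$ has mean $\E_{U_\theta}[(x-m_0)1_{\mathcal T}]$, of norm at most $2\sqrt N\gamma$. Its total variance is at most $4N\,\E_{U_\theta}[w1_{\mathcal T}]\le4N\gamma$.
\end{enumerate}
In both cases, Markov's inequality gives $\Pr(|\Delta|>N^{-a})\le\gamma+6N^a\sqrt{N\gamma}\le7/N$. Thus, for each fixed $\theta$, the vector $m_0(\theta)$ is a valid answer except with probability $O_a(\sqrt{\log N/N})$.

Let the oracle for $\mu$ answer $m_0(\theta)$ whenever this is valid, and $m(\theta)$ otherwise. Compare the algorithm's run with the run in which every answer is $m_0(\theta)$. The latter is independent of $R$ and the $c_i$. So the two runs differ with probability $O_a(T\sqrt{\log N/N})$, and the latter outputs one of the $c_i$ with probability at most $2^{-N/2}$. A correct sampler outputs one of the $c_i$ with probability at least $1/4$. The bound on $T$ follows.
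\end{proof}

\textbf{Remarks.}
Algorithm~\ref{alg:outer} needs no initial set, and its cost does not depend on the smallest probability under $\mu$. It does use a stronger oracle than the chains of \cite{AOR,LJS}, and it does not replace them when only the weights $\mu(S)$ are available. Nor is it a general log-concave sampler, because Claim~\ref{cl:space} uses that $\nu_\theta$ is a Gaussian convolution. We have not optimized the constants or the power of $\ell$. The correct exponent of $\beta$, between $1/2$ and $1$, remains open.

\section{Applications}
Theorem~\ref{thm:main} turns any method for computing marginals under external fields into a sampler. For bounded $\beta$, both work and parallel depth grow by only polylogarithmic factors. In particular, the theorem applies to measures given by a circuit for their generating polynomial, the representation studied in \cite{ZJV}. Such a circuit may contain cancellations, as circuits for determinants do, so one cannot in general sample by making random choices at its gates.

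\begin{corollary}\label{cor:circuit}
Suppose $\mu$ satisfies \eqref{eq:cov}, and we are given a circuit of size $s$ with gates $+,-,\times,\div$ that computes a positive multiple of $g_\mu$. Then $\mu$ can be sampled to error $\eps$ in $(s+N)\,\beta\polylog(N/\eps)$ operations. For SR measures, and for measures with log-concave $g_\mu$, the cost is $(s+N)\polylog(N/\eps)$.
\end{corollary}

\begin{proof}
At $z=(e^{2\theta_1},\dots,e^{2\theta_N})$ we have $m_i(\theta)=2z_i\,\partial_ig_\mu(z)/g_\mu(z)-1$. By the theorem of Baur and Strassen~\cite{BS}, a rational function with a circuit of size $s$ can be computed together with all its first partial derivatives in $O(s+N)$ operations. Before each evaluation, add to $\theta$ a random vector that has a density and has norm at most $\delta/\beta$. Almost surely no division by zero then occurs. The answer is $\delta$-accurate because $m$ is $\beta$-Lipschitz. Now apply Theorem~\ref{thm:main} and Claim~\ref{cl:cov}.
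\end{proof}

For comparison, deciding the elements one at a time evaluates the circuit on the order of $N$ times. We close with two determinantal examples. Let $\omega>2$ be such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations.

\vskip4pt\noindent\textbf{Nonsymmetric $k$-DPPs.}
Let $L$ be real with $L+L^\top\succeq0$, and let $\mu(S)\propto\det L_S$ on sets of size $k$. The spectral sampler for symmetric kernels does not apply to $\mu$. However, $g_\mu$ has no zeros when all $|\arg z_i|<\pi/4$~\cite{AASV}, so \eqref{eq:cov} holds with $\beta=4$. Up to normalization, $g_\mu(z)$ is the coefficient of $t^k$ in $\det(I+t\diag(z)L)$. Keller-Gehrig's algorithm~\cite{KG} computes a characteristic polynomial in $O(N^\omega\log N)$ operations and zero tests. At a random $z$ with a density, the branch it follows is almost surely a circuit for that coefficient. The proof of Corollary~\ref{cor:circuit} therefore gives a sampler using $N^\omega\polylog(N/\eps)$ operations, for every $k$.

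\vskip4pt\noindent\textbf{DPPs with quotas.}
Let $L$ be positive semidefinite, and partition $[N]$ into a fixed number $r$ of groups. Condition the DPP on choosing $k_j$ elements from group $j$, as in \cite{CDKSV}, and put $k=\sum_jk_j$. The generating polynomial has a zero-free sector whose angle depends only on $r$~\cite{AASV}, so $\beta=O_r(1)$. To evaluate it, take the polynomial of the $k$-DPP and multiply the variables of group $j$ by a new variable $u_j$, for each $j<r$. Then extract the coefficient of $\prod_{j<r}u_j^{k_j}$ by interpolation at $(k+1)^{r-1}$ points. Sampling thus costs $(k+1)^{r-1}N^\omega\polylog(N/\eps)$ operations. Up to logarithmic factors, this is the cost of computing the normalizing constant by the same interpolation.

\end{document}
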